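# Random Search on a Known Manifold Is Worst-Case Optimal from Three Latent Dimensions On

Claude

*Autonomous unpublished manuscript*

## Abstract

We study derivative-free optimization of a smooth function that depends on its input through $n$ known nonlinear features. Manifold random search finds an $\epsilon$-stationary point of such a function with $O(n^2\epsilon^{-6})$ noisy evaluations. Methods that learn the features try to approach this rate. We prove that, for every $n\ge3$, the rate is optimal up to a universal constant in the worst case over feature maps. The lower bound assumes independent evaluation noise and an ambient dimension polynomial in $n$ and $1/\epsilon$. The same construction shows that three known features force $\Omega(\epsilon^{-2})$ queries even with exact gradients. With one known feature, by contrast, $\tilde O(\epsilon^{-4})$ noisy evaluations or $O(\log(1/\epsilon))$ exact ones always suffice. The case of two nonlinear features remains open.

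## 1 Introduction

Random search estimates gradients from function values, and its cost grows with the number of variables. Sener & Koltun (2020) proposed to reduce this cost for objectives of the form $f(x)=g(r(x))$, where $r$ maps $d$ variables to $n\ll d$ latent features. They first analyze an idealized method that knows $r$ and searches along its Jacobian. They then learn $r$ online and measure the learner against this ideal.

The idealized method makes each gradient estimate cheaper, but it follows a descent path of the same length as in high dimension. There is reason to suspect that this is wasteful. In one variable, bisection finds an $\epsilon$-stationary point with $O(\log(1/\epsilon))$ queries (Chewi et al., 2023). In two variables, $O(1/\epsilon)$ queries suffice (Hollender & Zampetakis, 2023). The $\epsilon^{-2}$ rate of gradient descent was only recently shown to be optimal in seven variables (Zhou et al., 2026). *If a few latent features are known exactly, can any method use them better than manifold random search does?*

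For $n\ge3$ the worst-case answer is no. We construct a feature map, in an ambient dimension polynomial in $n$ and $1/\epsilon$, on which every algorithm needs $\Omega(n^2\epsilon^{-6})$ independently noisy evaluations. The bound is tight in the latent dimension, accuracy, noise level, smoothness and initial gap simultaneously, provided the noise is not negligible. Since the algorithm is given the features, the bound also applies to every method that learns them.

The difficulty does not come merely from packing many digits into a real number. A single continuously differentiable feature can have unlimited precision, yet we show that it always admits a bisection algorithm. Three features are enough to describe a large tree together with the distance to it, and our hard functions hide a path in this tree.

## 2 Preliminaries

Fix a $C^1$ map $r:\mathbb R^d\to\mathbb R^n$ with $n\le d$. Let $\mathcal F(r)$ be the class of functions $f=g\circ r$ such that

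- $g$ is $C^1$ on an open set containing the range of $r$;
- $\nabla f$ is $\mu$-Lipschitz;
- $f(0)-\inf f\le\Delta$.

An algorithm knows $r$ completely. It may randomize, query any point adaptively, and use unlimited computation. It *succeeds* on $f$ if, with probability at least $2/3$, it outputs $x$ with $\|\nabla f(x)\|\le\epsilon$. Throughout, $N=\mu\Delta/\epsilon^2$.

A *noisy evaluation* returns $f(x)+\xi$, where $\xi$ is fresh noise with mean zero and variance at most $\sigma^2$. A *local query* returns the germ of $f$ at $x$, which includes the exact value and gradient.

Manifold random search takes an orthonormal $d\times n$ matrix $U$ whose range contains the gradients of the features at $x$. It samples a uniform unit vector $e\in\mathbb R^n$, evaluates $f$ at $x\pm\delta Ue$, and uses the difference in a stochastic gradient step. The following is the query-complexity form of Proposition 2 of Sener & Koltun (2020). We include a proof in Appendix A.1.

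**Proposition 1.** *If $N\ge1$ and $\sigma\ge\epsilon^2/\mu$, manifold random search succeeds on every $f\in\mathcal F(r)$ with $O(n^2\sigma^2\mu^3\Delta/\epsilon^6)$ noisy evaluations.*

## 3 How Much Guidance Can a Manifold Give?

### 3.1 Warm-up: one known feature

When $n=1$, the gradient of $f$ is parallel to the gradient of $r$. The descent path is therefore known before any query is made, up to its orientation. Only the stopping place is unknown, and it can be found by bisection. The proof is in Appendix A.1.

**Proposition 2.** *Let $n=1$ and $N\ge16$. For every $r$, some algorithm succeeds on all of $\mathcal F(r)$ with*
$$O\big((1+\sigma^2\mu^2/\epsilon^4)\log N\log\log N\big)$$
*noisy evaluations, or with $O(\log N)$ exact evaluations.*

### 3.2 Three or more known features

Our main result shows that this gain has disappeared entirely by $n=3$.

**Theorem 1.** *There are universal constants $c,C>0$ such that the following holds whenever $n\ge3$ and $N\ge C$. There exist a dimension $d\le C(N^7\log n+Nn)$, a $C^1$ map $r:\mathbb R^d\to\mathbb R^n$ whose Jacobian has rank $n$ everywhere, and a finite family of $C\sqrt{\mu\Delta}$-Lipschitz functions in $\mathcal F(r)$, with two properties.*

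1. *If the noise is independent Gaussian with standard deviation $\sigma\ge C\epsilon^2/\mu$, every algorithm that succeeds on the whole family needs at least*
$$c\,\frac{n^2\sigma^2\mu^3\Delta}{\epsilon^6}$$
*noisy evaluations.*
2. *Every algorithm that succeeds on the whole family using local queries needs at least $c\mu\Delta/\epsilon^2$ of them.*

The first bound matches Proposition 1, and the second matches gradient descent. In terms of a budget $T$, the term $n^{2/3}T^{-1/3}$ in the known-manifold rate of Sener & Koltun cannot be reduced by any guarantee that holds for all $r$.

*Proof sketch.* We embed a binary tree of depth $\Theta(N)$ in $\mathbb R^d$. The three features of a point are the depth of a nearby tree point, a real number encoding its branch, and a smoothed squared distance to the tree. Along the tree, the objective descends toward a hidden leaf. A local query reveals $O(1)$ new turns in expectation.

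The main work is to extend this function to all of $\mathbb R^d$ without creating stationary points. Embedding edges in orthogonal directions fails, because the distance to the resulting tree has nearly critical points. We instead make tree distance $\rho$ correspond to Euclidean distance about $\rho^{3/4}$. The smoothed squared distance then has a large gradient away from the tree. Far from the tree the branch is ambiguous. There the objective uses only an old part of the branch, and the distance feature tells it how much to discard.

For the factor $n^2$, we give each vertex $\Theta(n^2)$ children. The slope pointing to the correct child is visible only near a hidden vector in $\Theta(n)$ further features. Testing the children one by one and estimating this vector each cost $\Omega(n^2\sigma^2\mu^2/\epsilon^4)$ evaluations. We charge every query to the first turn that it gets wrong, so these costs add over the levels without a logarithmic loss. The full proof is in Appendices A.2–A.6. ∎

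## 4 Scope and Limitations

**Two features.** We do not determine the complexity for $n=2$. For linear features and exact queries, the $O(1/\epsilon)$ planar algorithm applies. We do not know whether two nonlinear features can be harder.

**The feature map.** The hard map depends on $\epsilon$. It has full rank but is very badly conditioned, and we do not claim that a small network computes it. The theorem thus shows that a better rate requires assumptions on $r$ beyond the number of features and their differentiability.

**Noise and boundedness.** Each evaluation has independent noise, as in the variance calculation of Sener & Koltun. Part 1 does not cover oracles that let several points share one noise sample. Our objectives are Lipschitz, smooth and bounded below, but they are not bounded above.

## 5 Related Work

**Stationary points in few dimensions.** Carmon et al. (2020) proved the $\Omega(\epsilon^{-2})$ bound in a dimension that grows with $1/\epsilon$. The fixed-dimensional problem goes back to Vavasis (1993) and Bubeck & Mikulincer (2020). The closest result to ours is that of Zhou et al. (2026), whose bound in dimension seven gives the rate in part 2 for $n\ge7$ with linear features. Another recent preprint (arXiv:2612.42959) proves lower bounds in fixed dimensions $d\ge6$. We reach three latent dimensions by using nonlinear features. Our result says nothing new about ambient dimension three. Proposition 2 adapts the bisection idea of Chewi et al. (2023).

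**Derivative-free lower bounds.** Shamir (2013) showed that independent noise forces quadratic dependence on dimension in convex problems, and we use a similar coordinatewise information bound. Xia & Yuan (2026) prove an $\Omega(d\epsilon^{-4})$ bound for nonconvex problems in high dimension when samples can be reused. We borrow their idea of gating each stage by a hidden center in an auxiliary workspace. We are not aware of an earlier $\Omega(n^2\epsilon^{-6})$ bound that holds for every $n\ge3$.

**Geometric tools.** Our embedding is a variant of the tree embedding of Bourgain (1986). The property we prove for it is closely related to paraconvexity (Michael, 1959), and our smoothing follows Lasry & Lions (1986). Exponential branching is also the source of hardness in optimization under negative curvature (Hamilton & Moitra, 2021; Criscitiello & Boumal, 2022).

## 6 Conclusion

We determined the worst-case cost of noisy derivative-free optimization with $n\ge3$ known features, when the ambient dimension is large and the noise is independent and not negligible. Manifold random search already attains this cost. One feature allows a polynomially faster method, which leaves two features as the only undecided case.

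## References

- J. Bourgain. The metrical interpretation of superreflexivity in Banach spaces. *Israel J. Math.*, 1986.
- S. Bubeck and D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.
- Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- S. Chewi, S. Bubeck, and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023.
- C. Criscitiello and N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. *COLT*, 2022.
- A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting. *SODA*, 2005.
- L. Hamilton and A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. *NeurIPS*, 2021.
- A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.
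- J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.
- E. Michael. Paraconvex sets. *Math. Scand.*, 1959.
- O. Sener and V. Koltun. Learning to guide random search. *ICLR*, 2020.
- O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.
- S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.
- Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
- H. Zhou, C. Liu, and T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.
- *Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization.* arXiv:2612.42959.

## A Proofs

The letters $c,C$ denote positive universal constants that may change between occurrences.

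### A.1 Upper bounds

**Proof of Proposition 1.** Let $\delta=\epsilon/(10\mu)$ and let $Y_\pm$ be noisy evaluations at $x\pm\delta Ue$. Put $\hat g=\frac n{2\delta}(Y_+-Y_-)Ue$.

The divergence theorem, as used by Flaxman et al. (2005), gives $\mathbb E\hat g=UU^\top\mathbb E_v\nabla f(x+\delta Uv)$ for $v$ uniform in the unit ball. Since $\nabla f(x)$ lies in the range of $U$, the bias is at most $\mu\delta$. Taylor's theorem gives
$$\mathbb E\|\hat g\|^2\le2n\|\nabla f(x)\|^2+V,\qquad V=\tfrac{n^2}2(\mu^2\delta^2+\sigma^2/\delta^2).$$
With step size $\alpha=\epsilon^2/(100\mu V)\le1/(4\mu n)$, smoothness yields
$$\mathbb Ef(x-\alpha\hat g)\le f(x)-\tfrac\alpha4\|\nabla f(x)\|^2+\tfrac{\alpha\epsilon^2}{100}.$$
After $\lceil100\Delta/(\alpha\epsilon^2)\rceil$ steps, a uniformly chosen iterate has expected squared gradient norm at most $0.08\epsilon^2$. Markov's inequality finishes the proof. ∎

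**Proof of Proposition 2.** If $\nabla r$ vanishes somewhere, output that point. Otherwise put $e=\nabla r/\|\nabla r\|$ and $\ell=\epsilon/(10\mu)$. Define $x_0=0$ and, for $i\ge0$,
$$x_{i+1}=x_i+\ell e(x_i),\qquad x_{-i-1}=x_{-i}-\ell e(x_{-i}).$$
These points are known. Let $\phi_i$ be an estimate of $f(x_i)+|i|\ell\epsilon/2$ with error at most $\ell\epsilon/10$, computed when first needed and then stored.

For $I=\lceil2\Delta/(\ell\epsilon)\rceil+1$ we have $\phi_0\le\phi_{\pm I}$. Starting from $(-I,0,I)$, maintain three indices whose middle value is smallest. Evaluate the rounded midpoints of the gaps longer than one, and keep the best interior index with its two neighbors. After $O(\log N)$ estimates we obtain $i$ with $\phi_i\le\phi_{i\pm1}$. Hence $f(x_{i\pm1})\ge f(x_i)-0.7\ell\epsilon$.

Suppose $\|\nabla f(x_i)\|>\epsilon$. On the ball of radius $\ell$ about $x_i$, the gradient has norm at least $0.9\epsilon$, and by continuity it is a multiple of $e$ with constant sign. One neighbor of $x_i$ then has value at most $f(x_i)-0.9\ell\epsilon+\mu\ell^2/2=f(x_i)-0.85\ell\epsilon$. This is a contradiction.

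A median of means gives each estimate with failure probability $c/\log N$ from $O((1+\sigma^2\mu^2/\epsilon^4)\log\log N)$ evaluations. A union bound completes the proof. ∎

### A.2 Embedding the tree

Fix an integer $M$ larger than a universal constant. We use one of two alphabets $\mathcal A$, with a dual vector $a^*$ for each letter $a$. The constant $m_0$ is chosen in A.5.

- **Small case:** $m=0$, $\mathcal A=\{-1,1\}\subset\mathbb R$, and $a^*=a$.
- **Large case:** $m\ge m_0$, $\mathcal A=\{(1,e_i,e_j):i,j\le m\}\subset\mathbb R^{2m+1}$, and $(1,e_i,e_j)^*=(-3,2e_i,2e_j)$.

Write $b=|\mathcal A|$. In both cases the letters have a common norm at most $2$ and pairwise distances at least $1$. Moreover,
$$\|a^*\|\le5,\qquad\langle a^*,a\rangle=1,\qquad\langle a^*,a'\rangle\le-1\quad(a'\ne a).$$

Consider the tree of words of length at most $M$, with unit edges. A point $\pi$ has a real depth $|\pi|$. An edge at *level* $k$ joins depths $k-1$ and $k$, and its word is that of its deeper endpoint. We write $\mathbf a|k$ for the length-$k$ prefix of a word $\mathbf a$.

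Assign unit vectors $e_v$ to the vertices so that $|\langle e_v,e_{v'}\rangle|\le M^{-3}$ for $v\ne v'$. By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this in dimension $O(M^7\log b)$.

Let $w$ vanish on $(-\infty,0]$ and interpolate $w(j)=j^{1/4}$ linearly between nonnegative integers. On $(0,\infty)$ it is concave, with slope at $u$ comparable to $(1+u)^{-3/4}$. For $\pi$ on an edge with word $\mathbf a$, put
$$y_k=\min\{1,(|\pi|-k+1)_+\},\qquad\zeta_k=y_ka_k,$$
$$p(\pi)=\Big((y_k,\zeta_k)_{k\le M},\ \sum_kw(|\pi|-k+1)\,e_{\mathbf a|k}\Big).$$
Terms beyond the level of the edge are zero. The root maps to $0$. We also write $y_k(x),\zeta_k(x)$ for these coordinates of an arbitrary point $x$. Let $\mathcal T$ be the embedded tree and $s(x)=\operatorname{dist}(x,\mathcal T)$.

**Lemma 1.**

*(a) Each edge maps to a segment of length between $1$ and $C$. If points of two different edges have images within distance $h\le0.02$, the edges share a vertex, and both points are within tree distance $3h$ of it.*

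*(b) The tree distance from $\pi$ to $\pi'$ is at most $C(1+\|p(\pi)-p(\pi')\|)^{4/3}$.*

*(c) If $s(x)\ge CM^{-1/4}$ and $\bar x$ is a convex combination of points of $\mathcal T$ nearest to $x$, then $\|x-\bar x\|\ge c\,s(x)$.*

*Proof.* First suppose the $e_v$ are exactly orthonormal. Put $\Lambda(h)=h^2/\sqrt{1+h}$. Let $\pi_h$ be the ancestor of $\pi$ at distance $h$, and put $v_h=p(\pi)-p(\pi_h)$. Then
$$\|v_h\|^2\le C\Lambda(h).\tag{1}$$
To see this, write $u_k=|\pi|-k+1$. The terms with $0<u_k\le2h+2$ contribute at most $(2h+3)w(h)^2$. The remaining terms contribute at most $Ch^2\sum_{u_k>2h+2}u_k^{-3/2}$. The coordinates $(y,\zeta)$ contribute at most $C\min\{h,h^2\}$. Each bound is $O(\Lambda(h))$.

Now let $|\pi'|\le|\pi|$, and let the root paths of $\pi$ and $\pi'$ agree exactly up to depth $|\pi|-\rho$. Every block of coordinates contributes nonnegatively to $\langle p(\pi)-p(\pi'),v_h\rangle$, for every $h$. For the $\zeta$ blocks this uses the equality of the letter norms.

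If $\rho>0$, at least $(1+\rho)/3$ edges on the path to $\pi$ meet the depth interval $(|\pi|-\rho,|\pi|-\rho/2)$. For each of them $\rho/2<u_k<\rho+1$, and the corresponding coordinate of $p(\pi')$ is at most $w(u_k-\rho)$. For $h\le\rho/2$, each such coordinate contributes at least $ch\rho(1+\rho)^{-3/2}$. Thus
$$\langle p(\pi)-p(\pi'),v_h\rangle\ge c\,h\,\Lambda(\rho)/\rho\qquad(h\le\rho/2).\tag{2}$$
The triangle inequality with (1), and Cauchy–Schwarz with (1) and (2), give
$$c\Lambda(\rho)\le\|p(\pi)-p(\pi')\|^2\le C\Lambda(\rho).\tag{3}$$

Return to the nearly orthogonal vectors. The coefficients of each $p(\pi)$ on the $e_v$ sum to at most $M^{5/4}$. Hence all the inner products and squared norms above change by at most $4M^{-1/2}$. The tree distance is at most $2\rho$, so (3) gives (b).

For (a), linearity on edges is immediate. The length bounds follow from (1) and the $y$ coordinates. Consider two points whose images are at distance at most $h$. Their $y$ coordinates force their levels to be equal or consecutive, and their $\zeta$ coordinates force agreement of all letters before the larger level. For consecutive levels, both points are within $h$ of the common vertex. For sibling edges with fractions $y,y'$, we have $y\le y\|a-a'\|\le\|ya-y'a'\|+2|y-y'|\le3h$, and likewise for $y'$.

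For (c), write $s=s(x)$. We may assume $\|x-\bar x\|\le s/2$. Let $\pi$ be a deepest point in the convex combination. Then $\|p(\pi)-\bar x\|\ge s/2$, and all points in the combination are within $2s$ of $p(\pi)$. So points of total weight at least $1/8$ are at distance at least $s/4$ from $p(\pi)$. By (3), they have $\rho\ge\rho_0$, where $\Lambda(\rho_0)=cs^2$.

Take $h=\tau\rho_0$ for a small constant $\tau\le1/2$. Since $\Lambda(\rho)/\rho$ is increasing and $\Lambda(\tau\rho_0)\le\tau^{3/2}\Lambda(\rho_0)$, equations (1) and (2) give
$$2\langle p(\pi)-\bar x,v_h\rangle-\|v_h\|^2\ge(c\tau-C\tau^{3/2})s^2-12M^{-1/2}\ge c's^2.$$
Here we fix $\tau$ first, and then the constant in the assumption on $s$. The point $p(\pi)-v_h$ lies on $\mathcal T$ and is no closer to $x$ than $p(\pi)$. Therefore the left side is at most $2\langle x-\bar x,v_h\rangle$. Since $\|v_h\|\le Cs$, the claim follows. ∎

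### A.3 The features

Put $\lambda=10^{-3}$. For a word $v$ of length $k$, let $\Theta(v)=\sum_{j\le k}\lambda^jv_j$, and let $Q_v$ be the closed ball of radius $3\lambda^{k+1}$ about $\Theta(v)$. These cells are nested along the tree. Distinct centers at depth $k$ are at least $\lambda^k/2$ apart.

For each $x$, let $\mathbf a(x)$ be the word of a nearest edge, padded to length $M$. Ties and padding follow a fixed rule.

Fix a smooth nondecreasing function $S$ that equals $0$ on $(-\infty,0.1]$ and $1$ on $[0.2,\infty)$. Put $\gamma(y)=(1-S(y))y+S(y)$ and $\delta_0=0.01$.

**Lemma 2.** *There are maps $q,t,\theta$ with locally Lipschitz derivatives, and a universal $K\ge2$, with the following properties. Here $q,t$ are scalar, $\theta$ takes values in the space of the alphabet, and $W=K(1+q)$.*

*(a) We have $s^2\le q\le2s^2$. The gradients of $q$ and $t$ are $C$-Lipschitz and have norm at most $C(1+s)$. If $p(\pi)$ is nearest to $x$, then $\big|t(x)-|\pi|\big|\le C(1+s(x)^2)$.*

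*(b) We have $\nabla q(x)=2(x'-\bar x)$, where $\|x'-x\|\le s(x)$ and $\bar x$ is a convex combination of points of $\mathcal T$ nearest to $x'$. If $s(x)\ge CM^{-1/4}$, then $\|\nabla q(x)\|\ge c\,s(x)$.*

*(c) For an integer $k\ge0$, we have $\theta(x)\in Q_{\mathbf a(x)|k}$ if $k<t-W$. The same holds if $q<\delta_0^2/4$ and $k<t+0.78$.*

*(d) Where $q<\delta_0^2/4$ and a nearest edge has level $k$, we have $k-1.02\le t\le k+0.02$, and the first two derivatives of $\lambda^{-k}\theta$ are bounded by $C$. At fraction $y$ along a level-$k$ edge with word $\mathbf a$,*
$$t=k-1+y,\qquad\theta=\Theta(\mathbf a|k-1)+\lambda^k\gamma(y)a_k.$$

*Proof.* **Global features.** For $o(\pi)=0$ or $o(\pi)=|\pi|$, define
$$E_o(x)=\max_{x'}\Big[\min_\pi\big(\|x'-p(\pi)\|^2+o(\pi)\big)-2\|x'-x\|^2\Big].$$
Equivalently,
$$E_o(x)=2\|x\|^2-\min_{x'}\big[V(x')+\|x'-2x\|^2\big],$$
where $V(x')=\max_\pi\big(2\langle x',p(\pi)\rangle-\|p(\pi)\|^2-o(\pi)\big)$ is convex.

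The optimizer $x'$ is a proximal point of $V$, so it is unique and $2$-Lipschitz in $x$. Its optimality condition says that $\bar x=2x-x'$ is a convex combination of the minimizing points $p(\pi)$. Also $\nabla E_o=4(x'-x)=2(x'-\bar x)$, which is $C$-Lipschitz.

Set $q=E_0$. Taking $x'=x$ gives $q\ge s^2$, and $\max_\rho[(s+\rho)^2-2\rho^2]=2s^2$ gives $q\le2s^2$. For the optimizer, $\|x'-x\|\le s(x')/2$, so $\frac23s(x)\le s(x')\le2s(x)$. With Lemma 1(c), this proves (b).

For $o(\pi)=|\pi|$ and $p(\pi)$ nearest to $x$, the same two comparisons give
$$|\pi|-C-s^2\le E_o(x)\le|\pi|+2s^2.$$
The lower bound uses $|\pi'|\ge|\pi|-C-\frac12\|p(\pi)-p(\pi')\|^2$, which follows from Lemma 1(b). If $\rho=\|x'-x\|$, then $(s+\rho)^2-2\rho^2\ge-C-s^2$, so $\rho\le C(1+s)$. Thus $t_{\rm far}=E_o-q$ satisfies the claims for $t$ in (a).

For large $C$, the open sets $\{x:\|x-p(v)\|<s(x)+C\}$, indexed by vertices, cover the space. Let $\theta_{\rm far}$ average the vectors $\Theta(v)$ with a subordinate smooth partition of unity. By Lemma 1(b), every vertex used at $x$ is within tree distance $C(1+q)$ of $\pi$. For large $K$, all of them descend from $\mathbf a(x)|k$ whenever $k<t_{\rm far}-W/2$. Convexity of the cell then gives $\theta_{\rm far}(x)\in Q_{\mathbf a(x)|k}$.

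**Local features.** For a vertex $v$ of depth $k$, define
$$t_v=k+(y_k-1)+y_{k+1},\qquad\theta_v=\Theta(v)+\lambda^{k+1}\zeta_{k+1},$$
with $y_0=1$ and $y_{M+1}=\zeta_{M+1}=0$. Within distance $\delta_0$ of a level-$k$ edge from $v$ to $v'$, set
$$(t_{\rm loc},\theta_{\rm loc})=(1-S(y_k))(t_v,\theta_v)+S(y_k)(t_{v'},\theta_{v'}).$$
By Lemma 1(a), wherever two such neighborhoods overlap, both formulas equal the pair attached to the common vertex. The definition is therefore consistent, and the local features satisfy (d).

We also have $|t_{\rm loc}-(k-1+y_k)|\le0.01$ and $\theta_{\rm loc}\in Q_v$. If $y_k\ge0.2$, then $\theta_{\rm loc}\in Q_{v'}$. These facts give the second claim of (c).

**Gluing.** Interpolate between the local and global features using a smooth function of $q$. Use the local features for $q\le\delta_0^2/4$ and the global ones for $q\ge\delta_0^2/2$. Where the local features are defined, $|t_{\rm loc}-t_{\rm far}|\le C$, so (a) is preserved. For large $K$, the first claim of (c) holds for both addresses, and hence for their convex combination. ∎

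### A.4 The hard objectives

The hidden data are a word $\omega\in\mathcal A^M$ and vectors $u_1,\dots,u_M\in\{\pm m^{-1/2}\}^m$. The input is $(x,z)$ with $z\in\mathbb R^m$. When $m=0$, the vectors $z$ and $u_k$ are zero. The known feature map is
$$r(x,z)=(t(x),\theta(x),q(x),z).$$
It has $3m+3$ components in both cases. Let $J(x)$ be the length of the common prefix of $\mathbf a(x)$ and $\omega$.

Fix smooth functions with the following properties.

- $\eta(y)=y$ for $y\le0.8$, $0\le\eta'\le1$, and $\eta$ is constant on $[1,\infty)$.
- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,-0.5]$ and a constant $H$ on $[2.7,\infty)$, and has $\Psi'\ge2$ on $[-0.4,2.6]$.
- $\beta$ equals $1$ on $[-0.7,0.3]$ and vanishes outside $[-0.75,0.4]$.
- $\psi$ equals $1$ on $[0,0.05]$ and vanishes on $[0.1,\infty)$.
- $\chi$ equals $1$ below $\delta_0^2/16$ and vanishes above $\delta_0^2/8$.

The last three take values in $[0,1]$. Let $P(z)=h(\|z\|)z/\|z\|$, where $h$ is smooth, $0\le h'\le1$, $h(\rho)=\rho$ for $\rho\le3$, and $h$ is constant above $4$. Thus $P$ is bounded, $1$-Lipschitz and equal to the identity on $\|z\|\le3$. Its second derivative is bounded independently of $m$.

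For each vertex $v$ of depth $k$, choose a smooth function $I_v$ that equals $1$ within distance $4\lambda^{k+1}$ of $\Theta(v)$ and $0$ within that distance of every other depth-$k$ center. Write $I_k=I_{\omega|k}(\theta)$, with $I_0=1$. Put
$$t_k=t-k+1,\qquad\ell_k=\lambda^{-k}\langle\omega_k^*,\theta-\Theta(\omega|k-1)\rangle.$$
For $1\le k\le M$, define a coarse reward and a fine reward,
$$A_k=H\,I_k\,S\Big(\frac{t-k}W-1\Big),\qquad\Phi_k=I_{k-1}\,S(t_k+0.8)\,\Psi\big(\eta(t_k)+2\ell_k\big).$$
Define the workspace center $Z=\sum_kI_{k-1}\beta(t_k)u_k$. The objective is
$$F=Bq+t-\sum_kA_k+\frac\kappa2\|z\|^2+\chi(q)\Big[\psi(\|z-Z\|)\sum_k(A_k-\Phi_k)+\kappa\Big(\frac{\|Z\|^2}2-\langle P(z),Z\rangle\Big)\Big],\tag{4}$$
where the universal constants $\kappa$ and $B$ are chosen below. This is a smooth function of the features on $\{q>-1/2\}$.

We use two consequences of Lemma 2(c). Statements about $\Phi_k$ and $Z$ refer to the support of $\chi(q)$.

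**(I)** On the support of the factor $S$ or $\beta$ that multiplies $I_j$, the function $I_j$ is locally constant and equals $\mathbf 1\{J\ge j\}$. In particular, $\|Z\|\le2$.

**(II)** If $J\ge k-1$ and $t_k\ge0.3$, then $\ell_k$ is within $0.015$ of $\langle\omega_k^*,a_k(x)\rangle$. In that case $\Phi_k=0$ if $J=k-1$, and $\Phi_k=H$ if $J\ge k$ and $t_k\ge0.8$.

**Lemma 3.** *For suitable $\kappa$ and $B$, the gradient of $F$ is $C$-Lipschitz and*
$$-CM\le F\le C(M+s^2+\|z\|^2).$$
*If $J(x)<M$, then $\|\nabla F(x,z)\|\ge c(1+s(x)+\|z\|)$.*

*Proof.* **Smoothness.** Near any point, only $O(W)$ coarse rewards are nonconstant. By (I), each is locally a function of $(t,W)$ with first derivatives $O(1/W)$ and second derivatives $O(1/W^2)$. Lemma 2(a) gives $\|\nabla t\|^2+\|\nabla W\|^2\le CW$. Hence the gradient of $\sum A_k$ is $C$-Lipschitz and has norm at most $C(1+s)$.

On the support of $\chi(q)$, near a level-$k$ edge, (I) and (II) give $\Phi_i=HI_i$ for $i<k$. Also $\Phi_i=0$ for $i>k+1$. The two remaining fine rewards have bounded first and second derivatives by Lemma 2(d). Only $O(1)$ differences $A_i-\Phi_i$ are nonzero. So the bracket in (4) is bounded and has a bounded, Lipschitz gradient, with constants independent of $B$. This proves smoothness. The value bounds follow from Lemma 2(a) once $B$ is large.

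**Slopes on the tree.** Let $G=t-\sum\Phi_i$. Consider an edge at level $k$ with word $\mathbf a$, parametrized by $y\in[0,1]$. Only $\Phi_k$ and $\Phi_{k+1}$ can vary along it.

- If $\mathbf a|k-1\ne\omega|k-1$, both vanish, and $dG/dy=1$.
- If only the last letter is wrong, then $\Phi_{k+1}=0$ and $\Phi_k=\Psi(\eta(y)-2D\gamma(y))$ with $D\ge1$. Where $S(y)\le1/2$, we have $\gamma'\ge1/2$, so the argument is nonincreasing. Elsewhere the argument is at most $-1$. Thus $dG/dy\ge1$.
- If $\mathbf a=\omega|k$, then $\Phi_k=\Psi(\eta(y)+2\gamma(y))$ and, for $k<M$, $\Phi_{k+1}=\Psi(y-1)$. Both are nondecreasing. The first has derivative at least $2$ for $y\le0.6$, and the second for $y\ge0.6$. Thus $dG/dy\le-1$, except possibly when $k=M$ and $y>0.6$.

Apart from this exception, $G$ decreases toward the leaf $\omega$ at rate at least some $c_0>0$ per unit Euclidean length.

**Near the tree.** We claim that, for a small universal $\delta$ and every $B>0$,
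$$\|B\nabla q+\nabla G\|\ge c_0/2\qquad\text{if }s(x)<\delta\text{ and }J(x)<M.\tag{5}$$
Use $x'$ and $\bar x$ from Lemma 2(b). The points of $\mathcal T$ nearest to $x'$ lie within $3\delta$ of $x$. By Lemma 1(a), either they consist of one interior point of the only edge near $x$, or $x$ is within $C\delta$ of a vertex $p(v)$. Choose $\delta$ so that $\nabla G$ varies by at most $c_0/2$ over these distances.

In the first case $\nabla q$ is perpendicular to the edge, and (5) follows from the slope of $G$.

In the second case $v\ne\omega$. Let $n_1,n_2,\dots$ be the unit directions of the edges leaving $p(v)$, with $n_1$ leading toward $\omega$. Then $\langle\nabla G(x),n_1\rangle\le-c_0/2$, and $\langle\nabla G(x),n_i\rangle\ge c_0/2$ for $i\ne1$. Put $\rho=\max_i\langle x'-p(v),n_i\rangle$.

- If $\rho\le0$, then $\bar x=p(v)$, so $\langle\nabla q,n_1\rangle\le0$.
- If $\rho>0$ and only $i=1$ attains it, then $\langle\nabla q,n_1\rangle=0$.
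- If $\rho>0$ and some $i\ne1$ attains it, then $\|\bar x-p(v)\|\le\rho$, so $\langle\nabla q,n_i\rangle\ge0$.

Each alternative proves (5).

Shrink $\delta$ so that $\chi(q)=1$ when $s<\delta$. In this region,
$$\|\nabla_zF\|\ge\kappa\|z-DP(z)^\top Z\|-C\ge\kappa\min\{\|z-Z\|,1\}-C,$$
with $C$ independent of $\kappa$. Choose $\kappa$ so that this is at least $1$ when $\|z-Z\|\ge0.05$. When $\|z-Z\|<0.05$, formula (4) reduces to
$$F=Bq+G+\tfrac\kappa2\|z-Z\|^2.$$
Then $\|B\nabla q+\nabla G\|\le(1+\|DZ\|)\|\nabla F\|$, and (5) gives $\|\nabla F\|\ge c$.

**Away from the tree.** For $s\ge\delta$ and $M$ large, Lemma 2(b) gives $\|\nabla_xF\|\ge cBs-C(1+s)$. Choose $B$ last, so that this is at least $1+s$. Finally, $\|\nabla_zF\|\ge\kappa\|z\|-C$ everywhere. Combining these bounds proves the lemma. ∎

We next make the objective Lipschitz. Choose $R=CM$ with $F\ge-R$, and set
$$\hat F=2\sqrt{R(F+2R)}.$$
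The outer function is $1$-Lipschitz on $[-R,\infty)$. Smoothness and the lower bound on $F$ imply $\|\nabla F\|^2\le C(F+R)$. The chain rule and Lemma 3 now give
$$\operatorname{Lip}(\nabla\hat F)\le C,\qquad\|\nabla\hat F\|\le C\sqrt M,\qquad\hat F(0)-\inf\hat F\le CM,\tag{6}$$
$$\|\nabla\hat F(x,z)\|\ge c\quad\text{whenever }J(x)<M.\tag{7}$$

### A.5 The cost of finding the hidden leaf

Choose all letters of $\omega$ and all signs of the $u_k$ independently and uniformly.

Define $\hat F^k$ by deleting $A_i$ and $\Phi_i$ for $i\ge k$, and the terms of $Z$ with $i>k$. The lower bound $-R$ can be taken to hold for these truncations too. The function $\hat F^k$ depends only on $\omega|k-1$ and $u_1,\dots,u_k$. Call a query a *hit at stage $k$* if
$$\|z-\beta(t_{k-1})u_{k-1}-u_k\|\le0.1,$$
where $u_0=0$. When $m=0$, every query is a hit.

**Lemma 4.**

*(a) If $J\le k-2$, then $\hat F=\hat F^k$ near the query, and this function does not depend on $u_k$ there.*

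*(b) If $J=k-1$, then $|\hat F-\hat F^k|\le H\,\mathbf 1\{\text{hit}\}$.*

*(c) If $J\ge k$, then $|\hat F-\hat F^k|\le C(J-k+1)$.*

*(d) Let $m\ge1$. At any query, the squared changes in $\hat F^k$ caused by flipping one sign of $u_k$ sum to at most $C/m$ over the $m$ signs.*

*Proof.* Part (a) follows from (I). For the other parts it suffices to work before applying the $1$-Lipschitz outer function.

In (b), the only deleted term that can be nonzero is $\Phi_k$. By (II), this requires $t_k\in[-0.7,0.3]$. Then $Z=u_k+\beta(t_{k-1})u_{k-1}$, so the factor $\psi$ vanishes unless the query is a hit.

In (c), at most $J-k+1$ nonzero coarse rewards are deleted. The bracket in (4) is bounded both before and after truncation.

For (d), regard $u_k$ as a variable in the unit ball. The first and second derivatives of the truncated objective with respect to $u_k$ have norm at most $C$. Flipping sign $i$ therefore changes it by at most $2|\partial_i|/\sqrt m+C/m$, where $\partial_i$ is the corresponding partial derivative. Square and sum. ∎

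**Lemma 5.** *Suppose an algorithm makes at most $T$ queries to $\hat F$ and outputs a point with $J=M$ with probability at least $0.6$. With local queries, $T\ge cM$. With evaluations corrupted by independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\ge C$, we have $T\ge cMb\sigma^2$.*

*Proof.* By fixing its random seed, we may assume the algorithm is deterministic.

**Local queries.** By Lemma 4(a), an answer is determined by the $u_k$ and the first $\min\{J+1,M\}$ letters of $\omega$. Reveal all $u_k$ initially, and reveal these letters after each query. Unrevealed letters remain independent and uniform. The revealed prefix therefore grows by at most $1+\sum_{j\ge1}b^{-j}\le2$ letters per query in expectation. Treating the output as one more query gives $2(T+1)\ge0.6M$.

**Noisy evaluations.** Let $T_0=\lfloor c_1b\sigma^2\rfloor$ and $T_1=2c_1\sigma^2$, where $c_1$ is a small constant. The assumption on $\sigma$ ensures $T_0\ge1$. Append $T_0$ queries at the output point.

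Fix $k\le M$ and condition on $\omega|k-1$ and $u_1,\dots,u_{k-1}$. Call the first $T_0$ queries with $J\ge k-1$ *counted*; there may be fewer than $T_0$ of them. Define two events:

- $\mathcal G_k$: at most $T_0/2$ counted queries have $J\ge k$;
- $\mathcal E$: more than $T_1$ counted queries are hits.

Let $\mathbb P$ be the true law, and let $\mathbb P_0$ be the law when answers use $\hat F^k$. Under $\mathbb P_0$, the letters $\omega_k,\dots,\omega_M$ are independent of the transcript and of $u_k$. At most one letter can appear in position $k$ in more than $T_0/2$ counted queries. Hence
$$\mathbb P_0(\mathcal G_k)\ge1/2.\tag{8}$$

We next show that $\mathbb P_0(\mathcal E)\le1/40$. For $m=0$ the event is empty, since $T_0\le T_1$.

For $m\ge m_0$, let $Y$ be the transcript up to the issuing of the $T_0$-th counted query, or the whole transcript if there is no such query. Independence of the signs gives the first inequality below. The second follows from convexity of relative entropy, its chain rule for Gaussian observations, and Lemma 4(a,d):
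$$I(u_k;Y)\le\sum_iI(u_{k,i};Y\mid u_{k,-i})\le\frac{CT_0}{m\sigma^2}\le Cc_1m.$$

A hit requires $u_k$ to have inner product at least $0.9$ with a unit vector determined by the query. If $u_k$ were independent of $Y$, Hoeffding's inequality would bound each hit probability by $e^{-m/3}$. By Markov's inequality, $\mathcal E$ would then have probability at most $T_0e^{-m/3}/T_1\le e^{-m/4}$ for large $m_0$. Data processing for the indicator of $\mathcal E$ gives
$$\mathbb P_0(\mathcal E)\le\frac{I(u_k;Y)+\log2}{m/4}\le\frac1{40}\tag{9}$$
for small $c_1$ and large $m_0$.

Now stop either experiment when it issues the $T_0$-th counted query, or a counted query that brings the hit count above $T_1$. Stop before answering that query. If neither occurs, stop at the end of the run.

Under $\mathbb P_0$, each counted query satisfies
$$\mathbb E_0\big[(J-k+1)^2\mid\text{past},u_k\big]\le\sum_{j\ge1}(2j-1)b^{-j}\le C/b.$$
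By Lemma 4(a–c), the joint laws of the hidden data and the stopped transcript satisfy
$$\mathrm{KL}(\mathbb P_0\|\mathbb P)\le\frac{C(T_0/b+T_1)}{\sigma^2}\le Cc_1.$$
For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/40$. The event $\mathcal G_k\setminus\mathcal E$ is determined by these data. With (8) and (9), this gives $\mathbb P(\mathcal G_k)\ge0.45$, and the same bound holds after averaging over the conditioning.

If the output has $J=M$, the appended queries ensure that there are $T_0$ counted queries. So with probability at least $0.45+0.6-1=0.05$, at least $T_0/2$ queries have $J=k-1$ exactly. These sets of queries are disjoint for different $k$. Taking expectations and summing,
$$T+T_0\ge MT_0/40.$$
For large $M$, this proves the lemma. ∎

### A.6 Proof of Theorem 1

Take $m=\lfloor n/3\rfloor-1$ if this is at least $m_0$, and $m=0$ otherwise. In both cases $3m+3\le n$ and $b\ge cn^2$. Pad $r$ with zero features so that it has $n$ components. Each $\hat F$ has the form $g\circ r$, where $g$ is smooth on an open set containing the range of $r$.

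**Full rank.** Add variables $\nu\in\mathbb R^n$ and replace $r$ by
$$\tilde r(x,z,\nu)=r(x,z)+\iota(x,z)\tanh(\nu),$$
where $\tanh$ acts coordinatewise and $\iota$ is smooth and positive. The derivative in $\nu$ is invertible, so $\tilde r$ has rank $n$ everywhere.

A partition of unity lets us make $\iota$ and its first two derivatives smaller than any prescribed positive continuous function. There are finitely many functions $g$, and $r$ has locally Lipschitz derivatives. We can therefore make the value, gradient and gradient Lipschitz constant of $g\circ\tilde r-g\circ r$ uniformly as small as we wish. Properties (6) and (7) persist with adjusted constants.

For local queries, also take $\sqrt n\,\iota<\min\{\lambda^{M+1},10^{-6}\}$. The functions $I_v$ are constant on balls larger than the cells, and the conditions of Lemma 2(c) hold with slack on the supports of the cutoffs. Thus (I) and Lemma 4(a), which are all that the local-query bound uses, remain true.

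For noisy queries, make the value perturbation smaller than $c/\sqrt{Mb}$. For every $\sigma$, this changes the law of a transcript of at most $Mb\sigma^2$ evaluations by at most $0.01$ in total variation. An algorithm that finds $J=M$ with probability $2/3$ on the perturbed family would therefore do so with probability above $0.6$ given unperturbed answers. Both bounds of Lemma 5 thus apply.

**Scaling.** Write $\tilde F=g\circ\tilde r$. Let $C_1$ bound its smoothness constant, let $C_2M$ bound its initial gap, and let $c_3$ be its gradient lower bound on $\{J<M\}$. Set
$$f(\cdot)=A\,\tilde F(\cdot/\ell),\qquad\ell=\frac{2C_1\epsilon}{c_3\mu},\qquad A=\frac{4C_1\epsilon^2}{c_3^2\mu},\qquad M=\Big\lfloor\frac\Delta{C_2A}\Big\rfloor=\Theta(N).$$
Then $f$ factors through the known map $\tilde r(\cdot/\ell)$. It is $\mu$-smooth and $C\sqrt{\mu\Delta}$-Lipschitz, and its initial gap is at most $\Delta$. Its gradient has norm at least $2\epsilon$ unless $J=M$. The ambient dimension is $O(M^7\log n+Mn)$.

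Noise of standard deviation $\sigma$ for $f$ corresponds to noise of standard deviation $\sigma/A$ for $\tilde F$. When $\sigma\ge C\epsilon^2/\mu$, Lemma 5 gives
$$T\ge cMb\,\frac{\sigma^2}{A^2}\ge c\,\frac{n^2\sigma^2\mu^3\Delta}{\epsilon^6}.$$
For local queries it gives $T\ge cM\ge c\mu\Delta/\epsilon^2$. ∎
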